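# Shapley Meets Last Touch: The Attribution Rules That Cannot Be Gamed

Claude

*Autonomous unpublished manuscript*

An advertising channel that is paid through an attribution rule can repeat its ads, cut one ad into several, or operate under several names. We determine all rules that are immune to such changes, and to the granularity of the state space, in the Markovian model of the conversion funnel. They are the combinations of two metrics, *counterfactual first touch* and *counterfactual last touch*. The characterization assumes neither linearity nor efficiency and allows arbitrary cycles. Both metrics distribute exactly the causal lift of the campaign and are computed by solving linear systems. The result is stable: when no ad is harmful, the manipulability of a rule that shares out the lift equals its distance from this family up to universal constants. Finally, we classify the additive, model-independent rules that become available when immunity to stalling is given up. Each of the additional rules can be gamed on a path with two ads.

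*Key words:* online advertising, attribution, Markov chain, false-name manipulation, Shapley value, causality

## 1. Introduction

Attribution divides the value of a campaign among the ads that produced it. Budgets follow the resulting credit, so each channel has a reason to present its ads in whatever form earns the most. If two forms lead users to the same outcomes, any difference in credit is a reward for presentation alone.

Singal et al. (2022) placed attribution on an axiomatic footing by means of a Markovian model of the user journey.¹ Their analysis exposes three difficulties:

- Uniform attribution rewards a channel for holding users in a self-loop (their Example 4).
- Their counterfactual adjusted Shapley value (CASV) removes this reward, but pays a channel for appearing under two names (their Section 8).
- CASV changes with the level at which states are distinguished (their Section 7).

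They leave the case of strategic channels open, and they point to the absence of an objective measure for comparing rules.

We ask whether *any* rule avoids these difficulties. Up to mixing, exactly two do. They are causal versions of first touch and last touch, the heuristics that multi-touch attribution was meant to replace.

¹ Section and example numbers refer to the version of May 22, 2019.

### 1.1. Related literature

**Attribution.** Singal et al. (2022) and Molina et al. (2020) connect the Shapley value to uniform weights on paths. The latter also show that their rule rewards repetition. Berman (2018) compares given rules in a game between publishers, and An et al. (2025) design a mechanism for truthful reports of click times. Bompaire et al. (2020) value an ad by its increment over the preceding history and characterize this valuation by distributional robustness. Our last touch metric is the Markovian form of that increment. The two decompositions of the lift that we use are instances of the performance difference identity (Kakade and Langford 2002). Our contribution is the proof that nothing else works, exactly or approximately.

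**Manipulation of sharing rules.** Immunity to reallocation leads to proportional-type rules in claims problems (Ju et al. 2007), and we use the underlying Cauchy equation argument. In general cooperative games, collusion neutrality conflicts with efficiency and the null player property (van den Brink 2012). The Shapley value resists certain manipulations by a fixed set of players (Basteck and Huettner 2023), but not false names (Aziz et al. 2011). Burnat and Davidson (2026) limit false names in data attribution by clustering on outside evidence. We use no such evidence. The temporal order of ads is what makes a positive result possible.

**Representation theorems.** Section 6 is related to random order values (Weber 1988), path methods (Friedman 2004), and the merging and splitting characterization of the Aumann–Shapley method (Sprumont 2005). Its closest probabilistic relative is the classification of random orders that are invariant under increasing relabelings (Jacka and Warren 2007).

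### 1.2. Our approach and contributions

We impose axioms directly on the Markov chain, without choosing a cooperative game.

First, we show that a null player axiom and invariance under three operations force a combination of counterfactual first and last touch (Theorem 1). The rule may otherwise be any measurable function of the chain.

Second, we measure a rule by the largest fraction of the lift that can be moved by restructuring a channel or by changing the model without changing its predictions. This quantity lies between $1/6$ and $2$ times the distance of the rule from the family above, whatever the size of the network (Theorem 2). The main tool is a coupling that makes all relevant potential outcomes deterministic at once.

Third, we describe the alternatives. The additive, model-independent rules correspond to an explicit class of measures on the unit square (Theorem 3). Exactly one of them treats all positions on a path equally, and it extends plain uniform attribution.

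**Outline.** Section 2 sets up the model and Section 3 introduces the manipulations. Sections 4, 5 and 6 present the three theorems. Section 7 discusses their scope. Complete proofs of the theorems are in the appendices.

## 2. Model

### 2.1. Networks of touchpoints

**States and transitions.** A *network* $\mathcal M$ has a finite set $\mathbb S$ of *touchpoints* and two absorbing states, conversion $c$ and quit $q$. Users start according to a distribution $\lambda$ on $\mathbb S^+:=\mathbb S\cup\{c,q\}$. At touchpoint $s$, the next state has distribution $p_s^1$ if the ad is shown (*mode 1*) and $p_s^0$ if it is withheld (*mode 0*). Distributions are row vectors, and $\Delta_s:=p_s^1-p_s^0$.

**Assumption 1 (Absorption).** *In each of the two modes, the chain reaches $\{c,q\}$ with probability one from every touchpoint.*

**Visits and conversions.** If each ad is shown independently with probability $x\in[0,1]$, the chain has rows $p_s^x:=p_s^0+x\Delta_s$ and is again absorbing. Let $\mu_s^x$ be its expected number of visits to $s$. Let $h^x$ be its vector of eventual conversion probabilities, with $h_c^x=1$ and $h_q^x=0$, and let $V^x:=\lambda h^x$. The *lift* is $D:=V^1-V^0$. Summing the increments of $h^y$ along the $x$-chain gives

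$$V^x-V^y=\sum_s\mu_s^x\,(p_s^xh^y-h_s^y)=(x-y)\sum_s\mu_s^x\,\Delta_sh^y. \tag{1}$$

**Special cases.** A touchpoint is *inert* if $\Delta_s=0$. It is *final* if both its rows are supported on $\{c,q\}$. A network is *harmless* if $\Delta_sh^0\ge0$ and $\Delta_sh^1\ge0$ for all $s$. In that case, applying (1) from each starting state gives $h^1\ge h^0$. A *line* is a sequence of touchpoints in which showing the ad advances the user, finally to $c$, and withholding it leads to $q$.

### 2.2. Model discussion

The model of Singal et al. (2022) gives a network whose touchpoints are the state-action pairs. From $(s,a)$, mode 1 applies action $a$ and mode 0 applies the no-ad action. The next action is then drawn from the advertiser's policy. Conversely, a network is an instance of their model with one ad per state. We additionally assume absorption without ads, and for convenience we let $\lambda$ put mass on $c$ and $q$.

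### 2.3. The attribution problem

A *rule* $\pi$ assigns a real credit $\pi_s(\mathcal M)$ to each touchpoint. It is Borel measurable in the probabilities and does not depend on the names of the touchpoints. A channel that owns a set $U\subseteq\mathbb S$ receives $\pi(\mathcal M,U):=\sum_{s\in U}\pi_s(\mathcal M)$.

The rule knows the whole network. It does not know who owns what, since a channel can use a different name at each touchpoint. A rule is *efficient* if $\pi(\mathcal M,\mathbb S)=D$.

## 3. Current approaches and their manipulation

### 3.1. Three operations

Each of the following operations preserves $V^1$ and $V^0$.

**Looping.** The rows of one touchpoint $s$ become $r_i\delta_s+(1-r_i)p_s^i$, where $r_0,r_1\in[0,1)$ and $\delta_s$ is the point mass at $s$.

**Chaining.** Suppose $t\ne s$, $\lambda_t=0$, and no touchpoint other than $s$ (including $t$ itself) has a transition to $t$. *Contracting $t$ into $s$* deletes $t$ and gives $s$ the rows $p_s^i+p_{st}^i(p_t^i-\delta_t)$. *Chaining* is the reverse operation, which turns one touchpoint into two consecutive ones.

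**Refinement.** A network $\mathcal M'$ *refines* $\mathcal M$ if there is a surjection $\rho:\mathbb S'\to\mathbb S$, extended by the identity on $\{c,q\}$, that carries $\lambda'$ to $\lambda$ and each row $p'^{\,i}_t$ to $p^i_{\rho(t)}$. The elements of $\rho^{-1}(s)$ are the *copies* of $s$. This covers a channel that divides its traffic among several names. It also covers an analyst who adds detail to the state.

### 3.2. Examples

**Example 1 (Chaining pays).** On the line with two ads, uniform attribution, the Shapley value, CASV and the normalized incremental value heuristic (IVH) all give each ad $1/2$. If one owner cuts its message into $k$ consecutive parts, each of these rules pays it $k/(k+1)$.

**Example 2 (False names make loops pay again).** Let the first ad of that line repeat with probability $r$ when shown. CASV still pays it $1/2$. Now refine it into $k$ copies and choose one uniformly at each visit. CASV counts distinct touchpoints, so the owner's credit tends to $k/(k+1)$ as $r\to1$.

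**Example 3 (Plain last touch is not causal).** An inert touchpoint placed just before $c$ takes all the credit under last touch. The same happens under first touch if it is placed at the start.

## 4. Counterfactual first and last touch

### 4.1. The two metrics

Define

$$L_s:=\mu_s^1\,\Delta_sh^0,\qquad F_s:=\mu_s^0\,\Delta_sh^1. \tag{2}$$

*Counterfactual last touch* $L$ pays an ad the effect it would have as the last ad shown to the user. *Counterfactual first touch* $F$ pays it the effect it would have as the first. If withholding any ad makes the user quit, these are ordinary last and first touch.

IVH equals $\mu_s^1\Delta_sh^1$, so each metric differs from it in one superscript. Both are computed exactly with $O(|\mathbb S|^3)$ arithmetic operations.

**Example 4 (The metrics are multi-touch).** Modify the line with $n$ ads so that a user advances with probability $r$ when an ad is withheld. Ad $k$ receives $L_k=(1-r)r^{n-k}$ and $F_k=(1-r)r^{k-1}$. Each metric sums to the lift $1-r^n$. By comparison, CASV pays $(1-r)/n$ to each ad.

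We consider three axioms.

1. **Null player.** An inert touchpoint receives zero. Bypassing it, by sending its incoming traffic directly to where that traffic goes on leaving it, changes no other credit. This adapts the null player out property of Derks and Haller (1999).
2. **Refinement invariance.** The copies of a touchpoint receive in total the credit of the original.
3. **Stall-proofness.** Looping and chaining change neither the total credit of the touchpoints involved nor the credit of any other touchpoint.

The third axiom says precisely that no channel gains by performing or undoing these operations, whatever else it owns. If the total changes, the owner gains in one of the two directions. If the total is fixed but another credit changes, a channel that also owns that touchpoint gains.

The two metrics withstand much more general changes. The *entries* of $U\subseteq\mathbb S$ are its touchpoints that receive positive probability from $\lambda$ or from a row outside $U$. A *restructuring* of $U$ replaces it by any set $U'$ of touchpoints that contains the entries, subject to two conditions:

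- The distribution $\lambda$ and all rows outside $U$ are unchanged.
- From each entry and in each mode, the first state reached outside the set has the same law as before.

Looping and chaining are restructurings of a single touchpoint.

**Proposition 1 (Immunity).** *The rules $L$ and $F$ are efficient and satisfy the three axioms. No restructuring changes the total credit of the restructured set or any credit outside it.*

*Proof.* Efficiency is (1) with $(x,y)=(1,0)$ and $(0,1)$. In each mode, a restructuring preserves the law of the chain observed outside $U$. It therefore preserves $V^i$, the visits $\mu^i$ outside $U$, and $h^i$ outside $U$ and at the entries. Thus (2) is unchanged outside $U$, and efficiency fixes the total inside.

An inert touchpoint has $\Delta_s=0$. Bypassing it preserves $\mu_t^i$ and $p_t^ih^j$ at every other touchpoint $t$. Under refinement, the copies of $s$ share the values $\Delta_sh^j$, and their visits add up to $\mu_s^i$. □

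### 4.2. Characterization

**Theorem 1 (Only first and last touch).** *Let the domain consist of all networks, or of all harmless networks. A rule satisfies null player, refinement invariance and stall-proofness if and only if*

$$\pi_s=\theta_LL_s+\theta_FF_s\quad\text{for every network and every touchpoint } s,$$

*where $\theta_L$ and $\theta_F$ depend only on $(V^1,V^0)$. Such a rule is efficient if and only if $\theta_L+\theta_F=1$ whenever $D\neq0$.*

*Proof sketch.* The three operations suffice to eliminate states, so every credit can be read from a network with four touchpoints. For a final touchpoint, splitting its traffic gives a Cauchy equation whose two slopes are $\theta_L$ and $\theta_F$. Contraction extends the formula to all touchpoints that lie on no cycle. On a cycle, the remaining error is linear in the incoming traffic, yet unchanged when the first lap is removed. Hence it vanishes. Appendix A gives the proof.

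In particular, a rule that pays anything to a middle ad of a line violates one of the axioms. The axioms also tie the budget to the lift: the total credit is $(\theta_L+\theta_F)D$, although efficiency was not assumed.

## 5. Measuring manipulability

Theorem 1 leaves open whether a very different rule could be almost immune. Its proof uses more operations on larger networks, so small violations could accumulate. We now rule this out, using restructurings of whole channels and changes of model.

**Equivalent models.** Fix $(\mathcal M,U)$. A *word* is a sequence $w=((e_1,i_1),\dots,(e_n,i_n))$ with $e_k\in\{\text{in},\text{out}\}$ and $i_k\in\{0,1\}$. For $z\in\{c,q\}$, let

$$R_z(w):=\sum\lambda_{s_1}p^{i_1}_{s_1s_2}\cdots p^{i_n}_{s_nz},$$

where the sum is over sequences of touchpoints with $s_k\in U$ exactly when $e_k=\text{in}$. For the empty word, $R_z=\lambda_z$.

Two pairs $(\mathcal M,U)$ and $(\mathcal M',U')$ are *equivalent* if they have the same $R_c$ and $R_q$. No holdout experiment that records the outcome and which ad opportunities belonged to the channel can then distinguish them. Refinement produces equivalent pairs.

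For a binary string $\sigma$ with $a$ ones and $b$ zeros, write $B_x(\sigma):=x^a(1-x)^b$. Expanding over paths gives

$$\sum_{s\in U}\mu_s^x\Delta_sh^y=\sum_wR_c(w)\sum_{k:\,e_k=\text{in}}(2i_k-1)\,B_x(i_1\dots i_{k-1})\,B_y(i_{k+1}\dots i_n). \tag{3}$$

The absolute values of the terms sum to $\sum_{s\in U}\mu_s^x(p_s^1+p_s^0)h^y<\infty$. By (3), $L$ and $F$ give equal credit to equivalent pairs.

**Two quantities.** Fix $V^1>V^0$ and consider all harmless networks with these values. The *manipulability* of $\pi$ is

$$\varepsilon(\pi):=\sup\frac{|\pi(\mathcal M,U)-\pi(\mathcal M',U')|}{D},$$

where the supremum is over pairs that are equivalent or related by one restructuring. If $\pi$ agrees on equivalent pairs, this is the largest fraction of the lift that a channel can gain by restructuring. The distance of $\pi$ from first and last touch is

$$d(\pi):=\inf_{\theta\in[0,1]}\ \sup_{\mathcal M,U}\frac{|\pi(\mathcal M,U)-\theta L(\mathcal M,U)-(1-\theta)F(\mathcal M,U)|}{D}.$$

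**Theorem 2 (Manipulability is distance from first and last touch).** *Every efficient, nonnegative rule on these networks that satisfies null player obeys*

$$\frac{d(\pi)}6\le\varepsilon(\pi)\le2\,d(\pi).$$

*Proof sketch.* We pass to an equivalent network in which each touchpoint records whether the user converts, as a monotone Boolean function of the current mode and a common mode for all later ads. The touchpoints that then earn credit under $L$ or $F$ cannot reach one another. A fixed number of restructurings turns them into interchangeable final touchpoints, whose credit is determined by symmetry. Appendix B gives the proof.

The theorem gives an objective scale for comparing rules. A rule with manipulability $\varepsilon$ pays every channel in every such network within $6\varepsilon D$ of one fixed mixture of $L$ and $F$.

## 6. Rules that tolerate stalling

An advertiser may be able to police stalling directly. To see which rules then become available, consider three further properties.

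- **Model independence.** Equivalent pairs receive equal credit.
- **Additivity.** If users enter the disjoint networks $\mathcal M$ and $\mathcal M'$ with probabilities $\kappa$ and $1-\kappa$, then $U\cup U'$ receives $\kappa\pi(\mathcal M,U)+(1-\kappa)\pi(\mathcal M',U')$.
- **Positivity.** If $p_s^0=\delta_q$, then $\pi_s\ge0$.

Call a probability measure $\nu$ on $[0,1]^2$ *balanced* if $\xi X+(1-\xi)Y$ is uniform on $[0,1]$, where $(X,Y)\sim\nu$ and $\xi$ is an independent uniform variable. Paths and cycles of a network use transitions that have positive probability in at least one mode.

**Theorem 3 (All additive rules).** *A rule on acyclic networks satisfies efficiency, null player, model independence, additivity and positivity if and only if*

$$\pi_s=\int\mu_s^x\,\Delta_sh^y\,d\nu(x,y) \tag{4}$$

*for a balanced measure $\nu$, which is unique. Formula (4) has these five properties on all networks.*

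The proof is in Appendix C. Each such rule averages the effect of an ad when earlier ads run at intensity $x$ and later ads at intensity $y$. On a line, an ad with $a$ predecessors and $b$ successors receives $\mathbb E[X^aY^b]$. Familiar heuristics therefore have unique causal extensions in this class:

| Heuristic on lines | Measure $\nu$ |
|---|---|
| Last touch | $\delta_{(1,0)}$ |
| First touch | $\delta_{(0,1)}$ |
| Uniform | Uniform on the diagonal |
| Geometric decay with ratio $r\in(0,1)$ | $\sum_{j\ge0}(1-r)r^j\,\delta_{(r^j,\,r^{j+1})}$ |

IVH corresponds to $\delta_{(1,1)}$, which is not balanced.

**Corollary 1 (Paying the middle ad).** *For a rule of the form (4) with $\nu$ balanced, let $m$ be the credit of the middle ad on the line with three ads.*

1. *We have $m\le1/3$, with equality only for the Aumann–Shapley (1974) rule $\pi_s=\int_0^1\mu_s^x\Delta_sh^x\,dx$.*
2. *On the line with two ads, one of the two owners gains at least $m/2$ by cutting its message into two consecutive parts.*
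3. *We have $m>0$ unless the rule is a mixture of $L$ and $F$.*

*Proof.* Here $m=\mathbb E[XY]$ and $\mathbb E[X^2+XY+Y^2]=1$. Hence $1-3m=\mathbb E(X-Y)^2$. The only balanced measure on the diagonal is the uniform one, which proves part 1.

The two owners' gains are $\mathbb E[Y^2+XY-Y]$ and $\mathbb E[X^2+XY-X]$. Since $\mathbb E[X+Y]=1$, they sum to $m$. This proves part 2.

If $m=0$, then $XY=0$ almost surely. Efficiency on lines gives $\mathbb E[X^n+Y^n]=1$ for all $n\ge1$. Letting $n\to\infty$ shows that $\nu$ is supported on $\{(1,0),(0,1)\}$. □

Within this class, the conclusion of Theorem 1 thus follows from the manipulation of Example 1 alone, applied in one direction only.

## 7. Conclusions and further research

The difficulties found by Singal et al. (2022) extend well beyond the Shapley value. Among rules that ignore inert ads, only combinations of counterfactual first and last touch are invariant to stalling and refinement. The same holds approximately when ads are harmless. This gives a formal justification for the two oldest heuristics once they are adjusted for the no-ad baseline.

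The results concern costless manipulations that leave the campaign's outcome unchanged. They do not say that $L$ and $F$ induce efficient effort or bids. They also rely on ownership being unverifiable: with verified identities, the Shapley value of the game that switches whole channels on and off is unaffected by restructuring. We have not determined the best constants in Theorem 2, or whether the uniqueness in Theorem 3 extends to cyclic networks without a continuity axiom.

## Appendix A: Proof of Theorem 1

Sufficiency and the statement on efficiency follow from Proposition 1, because all operations preserve $(V^1,V^0)$. For necessity, fix $(V^1,V^0)$ and consider only networks in the domain with these values. We use the standard fact that a measurable additive function on an interval with left endpoint $0$ is linear.

**Step 1: Elimination.** We first check that our reductions preserve harmlessness. Write $\Delta_sh^0=p_s^1h^0-h_s^0$ and $\Delta_sh^1=h_s^1-p_s^0h^1$.

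- Refinement, and the insertion or bypassing of an inert touchpoint, preserve these two quantities.
- Removing a loop divides them by $1-r_1$ and $1-r_0$, respectively.
- Contracting $t$ into $s$ replaces them by $\Delta_sh^0+p^1_{st}\Delta_th^0$ and $\Delta_sh^1+p^0_{st}\Delta_th^1$.

Insert an inert *root* $u$ with row $\lambda$, and start all users at $u$. Any other touchpoint $t$ can now be *eliminated*, as in the reduction of flow graphs (Hecht and Ullman 1972). First remove its loop, which is possible because $p_{tt}^i<1$. Then refine it into one copy for each predecessor, and contract each copy into its predecessor. If $t$ has no predecessor, contract it into $u$.

By the axioms, elimination preserves the credit and the rows of every remaining touchpoint other than $u$ and the predecessors of $t$.

**Step 2: Final touchpoints.** Let $s$ be final, and eliminate all touchpoints except $u$ and $s$. In mode $i$, the root now leads to $s$ with probability $\mu_s^i$, to $c$ with probability $V^i-\mu_s^ih_s^i$, and otherwise to $q$. Hence

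$$\pi_s=g(\mu_s^1,\mu_s^0;\,h_s^1,h_s^0)$$

for a measurable function $g$. Call $(h_s^1,h_s^0)$ the *type* of $s$.

Refining $s$ into two copies divides its traffic arbitrarily, and separately in the two modes. Thus, for each type, the feasible traffic vectors form a downward closed set on which $g$ is additive. It follows that

$$g(\alpha_1,\alpha_0;1,0)=\theta_L\alpha_1+\theta_F\alpha_0,\qquad g(\alpha_1,\alpha_0;0,1)=\theta'_L\alpha_1+\theta'_F\alpha_0 .$$

Type $(0,1)$ does not occur in the harmless domain. In the full domain we claim that we can take $\theta'_L=-\theta_L$. Traffic $(\alpha,0)$ is feasible for type $(1,0)$ when $\alpha\le V^1$, and for type $(0,1)$ when $\alpha\le1-V^1$. If $V^1\in\{0,1\}$, one of the two slopes is unconstrained and we choose it accordingly.

Otherwise, for small $\alpha>0$, take a final touchpoint of type $(1/2,1/2)$ with traffic $(2\alpha,0)$. It is inert and receives zero. It arises by two contractions from an inert touchpoint that leads with equal probability to final touchpoints of types $(1,0)$ and $(0,1)$. Hence $(\theta_L+\theta'_L)\alpha=0$. The same argument in mode 0 gives $\theta'_F=-\theta_F$.

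Now let $s$ be any final touchpoint with $h_s^1\ge h_s^0$. By chaining, replace it with an inert touchpoint that leads to $c$ with probability $h_s^0$, to $q$ with probability $1-h_s^1$, and otherwise to a new final touchpoint of type $(1,0)$. This network lies in the domain, so

$$\pi_s=(h_s^1-h_s^0)(\theta_L\mu_s^1+\theta_F\mu_s^0)=\theta_LL_s+\theta_FF_s.$$

If $h_s^1<h_s^0$, use type $(0,1)$ in the same way.

Set $\eta:=\pi-\theta_LL-\theta_FF$. By Proposition 1, $\eta$ satisfies the three axioms. It vanishes at final touchpoints, and we show that it vanishes everywhere.

**Step 3: Touchpoints on no cycle.** Given any touchpoint $s$, insert a root $u$ and two inert touchpoints $v_1,v_0$. In mode $i$, $s$ now leads to $v_i$, and both rows of $v_i$ equal the old row $p_s^i$. Eliminate every touchpoint outside $\{u,s,v_1,v_0\}$. Since $s$ is never a predecessor of an eliminated touchpoint, $\eta_s$ is unchanged. In the resulting *normal form*, the rows of $u,v_1,v_0$ are supported on $\{s,c,q\}$.

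If $s$ lay on no cycle, then $v_1$ and $v_0$ are final. Contracting both into $s$ makes $s$ final. Therefore $\eta_{v_1}=\eta_{v_0}=0$ and $\eta_s+\eta_{v_1}+\eta_{v_0}=0$, so $\eta_s=0$.

**Step 4: Cycles.** For a general $s$, take its normal form and hold the rows of $K:=\{s,v_1,v_0\}$ fixed. The network is determined by $\alpha=(p^1_{us},p^0_{us})$, because $p^i_{uc}=V^i-\alpha_ih_s^i$. Write $f(\alpha):=\eta_s$.

Given $\alpha=\alpha'+\alpha''$ with nonnegative summands, refine $K$ into two disjoint copies that receive traffic $\alpha'$ and $\alpha''$. Eliminating either copy preserves the credits in the other and leaves a normal form. Hence $\alpha'$ and $\alpha''$ are feasible, and $f(\alpha)=f(\alpha')+f(\alpha'')$. Thus $f$ is linear on the box between $0$ and the original traffic vector.

Next refine $K$ into a copy for the first lap and a copy for all later laps. The first copy of $s$ lies on no cycle, so $\eta$ vanishes there by Step 3. Eliminate the first copy of $K$. This leaves the normal form with traffic $(r_1\alpha_1,r_0\alpha_0)$, where $r_i:=p^i_{v_is}<1$ by Assumption 1. Consequently,

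$$f(\alpha_1,\alpha_0)=f(r_1\alpha_1,r_0\alpha_0)=\dots=f(r_1^n\alpha_1,r_0^n\alpha_0).$$

The right side tends to zero by linearity. Hence $\eta_s=0$. □

## Appendix B: Proof of Theorem 2

Write $\varepsilon:=\varepsilon(\pi)$. The bound $\varepsilon\le2d(\pi)$ follows from Proposition 1, identity (3) and the triangle inequality.

For the other bound, note that efficiency makes a restructuring of the *complement* of a set change that set's credit by at most $\varepsilon D$. Inserting or bypassing inert touchpoints changes no credit. Call a touchpoint *decisive* if it leads to $c$ in mode 1 and to $q$ in mode 0.

**Step 1: Reference networks.** Fix $n\ge1$. For $0\le n_1,n_0\le n$, let $\mathcal N(n_1,n_0)$ consist of a root $u$ and two groups of decisive touchpoints, of sizes $n_1$ and $n_0$. In mode $i$, the root leads to each member of group $i$ with probability $D/n$. It leads to $c$ with probability $V^1-n_1D/n$ in mode 1 and $V^0$ in mode 0, and otherwise to $q$.

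This network has the prescribed $V^1$ and $V^0$. It is harmless because

$$\Delta_uh^0=(1-n_1/n)D,\qquad \Delta_uh^1=(1-n_0/n)D. \tag{5}$$

The network $\mathcal N(n,n)$ refines one with an inert root and a single decisive touchpoint. Its root therefore receives at most $\varepsilon D$. Let group 1 receive $\theta_nD$ in total, so that $\theta_n\in[0,1]$. Group 0 then receives at least $(1-\theta_n-\varepsilon)D$. Members of a group receive equal credit, since the rule ignores names.

We obtain $\mathcal N(n,n)$ from $\mathcal N(n_1,n_0)$ by restructuring $\{u\}$ so that it contains the additional decisive touchpoints. Hence the two groups of $\mathcal N(n_1,n_0)$ together receive at least

$$\theta_n\frac{n_1D}{n}+(1-\theta_n)\frac{n_0D}{n}-2\varepsilon D. \tag{6}$$

**Step 2: Deterministic potential outcomes.** Fix a harmless pair $(\mathcal M,U)$. The following construction combines monotone response types (Imbens and Angrist 1994) with an intertwining of chains (Rogers and Pitman 1981).

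For a touchpoint $s$, let $\gamma_s$ be the law of the array

$$\omega^{ij}:=\mathbf 1\{\xi\le p_s^ih^j\},\qquad i,j\in\{0,1\},$$

where $\xi$ is uniform on $(0,1)$. The array is nondecreasing in $i$ by harmlessness, and in $j$ because $h^1\ge h^0$. Assign the constant array $1$ to $c$ and the constant array $0$ to $q$.

Build a network $\widehat{\mathcal M}$ on the pairs $(s,\omega)$ with $\gamma_s(\omega)>0$, with initial law $\lambda_s\gamma_s(\omega)$. From $(s,\omega)$ in mode $i$, draw $(t,\omega')$ from the law $p^i_{st}\gamma_t(\omega')$, conditioned on

$$(\omega'^{11},\omega'^{00})=(\omega^{i1},\omega^{i0}). \tag{7}$$

Before conditioning, the left side of (7) takes values in $\{(0,0),(1,0),(1,1)\}$ and has mean $(p_s^ih^1,p_s^ih^0)$. The same is true of the right side when $\omega\sim\gamma_s$. The mean determines a law on these three points, so the two laws agree. The conditioning is therefore well defined, and

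$$\sum_\omega\gamma_s(\omega)\,\hat p^{\,i}_{(s,\omega),(t,\omega')}=p^i_{st}\,\gamma_t(\omega').$$

By induction on its length, every path has the same probability in $\mathcal M$ as the set of its lifts in $\widehat{\mathcal M}$, under every sequence of modes. This also holds when starting from $s$ with $\omega\sim\gamma_s$, so $\widehat{\mathcal M}$ satisfies Assumption 1. With $\widehat U:=\{(s,\omega):s\in U\}$, the pair $(\widehat{\mathcal M},\widehat U)$ is equivalent to $(\mathcal M,U)$.

By (7), $\omega^{jj}$ is constant along the chain in mode $j$. Hence $\hat h^j_{(s,\omega)}=\omega^{jj}$ and $\hat p^{\,i}_{(s,\omega)}\hat h^j=\omega^{ij}$. In particular, $\widehat{\mathcal M}$ is harmless.

**Step 3: Isolating the credited touchpoints.** Add an inert root $u$ to both networks, outside $U$ and $\widehat U$. The pairs remain equivalent. Refine every other touchpoint of $\widehat{\mathcal M}$ into three copies with flags $1$, $0$ and $*$. The flag records whether the preceding modes, including the mode at $u$, were all 1, all 0, or mixed.

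Among the copies of $\widehat U$, define

$$J_1:=\{\text{flag }1,\ \omega^{10}=1,\ \omega^{00}=0\},\qquad J_0:=\{\text{flag }0,\ \omega^{11}=1,\ \omega^{01}=0\}.$$

By (2) and (3), the expected number of visits to $J_1$ in mode 1 is $L(\mathcal M,U)$. The expected number of visits to $J_0$ in mode 0 is $F(\mathcal M,U)$. Both lie in $[0,D]$. Every member of $J:=J_1\cup J_0$ has $(\omega^{11},\omega^{00})=(1,0)$.

No path leads from $J$ back to $J$. From $J_1$, mode 1 leads by (7) and monotonicity to the constant array $1$, while mode 0 leads to flag $*$. From $J_0$, mode 0 leads to the constant array $0$, while mode 1 leads to flag $*$. Constant arrays and the flag $*$ persist until absorption.

Set $n_1:=\lfloor nL(\mathcal M,U)/D\rfloor$ and $n_0:=\lfloor nF(\mathcal M,U)/D\rfloor$. Split each member of $J_i$ into two copies in a fixed proportion, and keep only the first copy in $J_i$. Choose the proportion so that $J_i$ is visited in mode $i$ with probability $n_iD/n$. Call the resulting network $\mathcal M_1$.

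All changes since adding the root amount to a single equivalence. By nonnegativity,

$$\pi(\mathcal M,U)\ge\pi(\mathcal M_1,J)-\varepsilon D. \tag{8}$$

**Step 4: Three restructurings.** First restructure the complement of $J$. Its entries are $u$ and the touchpoints that directly follow $J$. In each mode, let $u$ jump directly to the first state it would reach in $J\cup\{c,q\}$.

Every other entry never reaches $J$ and has conversion probabilities $(1,1)$, $(0,0)$ or $(1,0)$ in modes 1 and 0. Make it inert, and let it lead respectively to $c$, to $q$, or to one new decisive touchpoint $z$. Discard the rest of the complement and bypass these inert entries.

The result $\mathcal M_2$ has touchpoints $\{u\}\cup J\cup\{z\}$. It is harmless, since (5) holds at $u$ and the values $\Delta_sh^j$ on $J$ are unchanged. Thus

$$\pi(\mathcal M_1,J)\ge\pi(\mathcal M_2,J)-\varepsilon D. \tag{9}$$

Second, we bound the credit of $z$. Neither the mode 1 chain nor the mode 0 chain visits it. We can therefore restructure $\{u\}\cup J$ into a final root of type $(V^1,V^0)$, together with $k$ unreachable decisive touchpoints. These are interchangeable with $z$, so $z$ then receives at most $D/(k+1)$. Letting $k\to\infty$ gives

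$$\pi_z(\mathcal M_2)\le\varepsilon D. \tag{10}$$

Third, return to $\mathcal M_2$ and restructure $J\cup\{z\}$. Each of its entries exits to $c$ in mode 1 and to $q$ in mode 0. Make the entries in $J_i$ inert, and let them lead uniformly to $n_i$ new decisive touchpoints. If $n_i=0$, then $J_i$ has no entries. Discarding the rest of the set and bypassing the entries gives $\mathcal N(n_1,n_0)$. By (6),

$$\pi(\mathcal M_2,J\cup\{z\})\ge\theta_n\frac{n_1D}n+(1-\theta_n)\frac{n_0D}n-3\varepsilon D. \tag{11}$$

**Step 5: Passing to the limit.** The sequence $\theta_n$ does not depend on $(\mathcal M,U)$. Choose a subsequence converging to some $\theta\in[0,1]$. Combining (8)–(11) along it gives

$$\pi(\mathcal M,U)\ge\theta L(\mathcal M,U)+(1-\theta)F(\mathcal M,U)-6\varepsilon D$$

for every pair. Applying this to $\mathbb S\setminus U$ and using efficiency gives the matching upper bound. Hence $d(\pi)\le6\varepsilon$. □

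## Appendix C: Proof of Theorem 3

**Step 1: Sufficiency.** The map $x\mapsto V^x$ is smooth on $[0,1]$. Write $\dot V$ for its derivative. By (1), and by continuity when $x=y$,

$$\sum_s\mu_s^x\Delta_sh^y=\int_0^1\dot V(\xi x+(1-\xi)y)\,d\xi .$$

Integrating against a balanced $\nu$ gives $\int_0^1\dot V=D$, so (4) is efficient. Model independence and additivity follow from (3). Positivity holds because $\Delta_sh^y=p_s^1h^y\ge0$ when $p_s^0=\delta_q$. Null player holds because an inert touchpoint has $\Delta_s=0$, and bypassing it preserves $\mu_t^x$ and $p_t^ih^y$ at every other touchpoint $t$.

**Step 2: Only converting paths matter.** Now let $\pi$ have the five properties on acyclic networks. Let $\mathcal M^q$ be $\mathcal M$ with all probability of entering $c$, including $\lambda_c$, redirected to $q$. Its touchpoints become inert and can be bypassed one by one in reverse topological order. Hence all its credits are zero.

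Suppose $(\mathcal M,U)$ and $(\mathcal M',U')$ have the same $R_c$. The equal mixture of $\mathcal M$ and $\mathcal M'^q$ is then equivalent to the equal mixture of $\mathcal M'$ and $\mathcal M^q$, where the channel owns $U\cup U'$ in both. Indeed, both mixtures have conversion function $R_c/2$ and quit function $(R_c+R_q+R'_q)/2$. Additivity gives $\pi(\mathcal M,U)=\pi(\mathcal M',U')$.

**Step 3: Reduction to single paths.** For a word $w$, let $\mathcal P_w$ be a sequence of touchpoints in which the $k$th advances the user in mode $i_k$ and leads to $q$ in the other mode. The sequence ends in $c$. Let $U_w$ consist of the positions with $e_k=\text{in}$. The function $R_c$ of this pair is the indicator of $w$.

For an acyclic pair $(\mathcal M,U)$, only finitely many $R_c(w)$ are nonzero. Put $Z:=1+\sum_wR_c(w)$ and compare two mixtures. The first uses $\mathcal M$ with probability $1/Z$. The second uses each $\mathcal P_w$ with probability $R_c(w)/Z$. In both, the remaining users quit at once. Their conversion functions agree, so Step 2 and additivity give

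$$\pi(\mathcal M,U)=\sum_wR_c(w)\,\pi(\mathcal P_w,U_w). \tag{12}$$

**Step 4: The moment problem.** For binary strings $\sigma$ and $\tau$, consider the path with mode pattern $\sigma1\tau$. Let $m(\sigma,\tau)$ be the credit of the touchpoint between $\sigma$ and $\tau$. Positivity gives $m(\sigma,\tau)\ge0$, and efficiency gives $m(\emptyset,\emptyset)=1$.

Make one position of a path inert by letting it advance the user in both modes. The conversion function becomes the sum of two indicators. Apply (12) and null player with $U$ a single position. Taking the inert position shows that the corresponding touchpoint in the pattern $\sigma0\tau$ receives $-m(\sigma,\tau)$. Taking another position gives

$$m(\sigma0\sigma',\tau)+m(\sigma1\sigma',\tau)=m(\sigma\sigma',\tau),$$

and the same relation in the second argument.

Define a linear functional on polynomials by $\Lambda(x^ay^b):=m(1^a,1^b)$, where $1^a$ is a string of $a$ ones. By induction on the number of zeros, the two relations yield

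$$\Lambda\big(B_x(\sigma)B_y(\tau)\big)=m(\sigma,\tau)\ge0 .$$

We use the two-dimensional Hausdorff theorem (Hildebrandt and Schoenberg 1933). It states that a linear functional on polynomials in $x,y$ that is nonnegative on every $x^a(1-x)^{a'}y^b(1-y)^{b'}$ is integration against a unique finite positive measure on $[0,1]^2$. Call this measure $\nu$. Its mass is $m(\emptyset,\emptyset)=1$.

Substitute $m(\sigma,\tau)=\int B_x(\sigma)B_y(\tau)\,d\nu$ into (12) and compare with (3). This proves (4). The credits on lines are the moments of $\nu$, so $\nu$ is unique.

**Step 5: Balance.** Efficiency on the line with $n$ ads gives

$$1=\mathbb E\sum_{a+b=n-1}X^aY^b=n\,\mathbb E\big[(\xi X+(1-\xi)Y)^{n-1}\big].$$

Thus $\xi X+(1-\xi)Y$ has the moments of the uniform law on $[0,1]$. Moments determine a law on a bounded interval, so $\nu$ is balanced. □
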